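\documentclass[10pt,leqno]{amsart}
\usepackage[round]{natbib}
\usepackage{amssymb,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\lik{\mathcal{L}}
\newcommand\Prob{\mathsf{Prob}}
\newcommand\dd{\mathrm{d}}
\newcommand\ev{\mathsf{ev}}
\newcommand\Rew{\mathsf{R}}
\newcommand\Cen{\mathsf{Y}}
\newcommand\Xr{\boldsymbol{X}}
\newcommand\Hr{\boldsymbol{H}}
\newcommand\Zr{\boldsymbol{Z}}
\newcommand\Ind[1]{\mathbf{1}\{#1\}}

\title[Pooled Filter Equations]{Phylodynamic Likelihood via Pooled Filter Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
King, Lin, and Ionides expressed the likelihood of a genealogy under a structured Markov population model through a filter equation.
When $\ell$ lineages move among $d$ demes, that equation has $d^{\ell}$ components per population state.
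We embed it in a family of filter equations that color the short branches of the genealogy and merely count the long ones.
Each gives the exact likelihood of a coarsening of the data, for a wider class of models that allows simultaneous births to several parents and diffusive noise.
We bound its distance from the full likelihood for every model in this class.
For an endemic infection in a population of size $N$, sampled at total rate $N^a$ with $a<1/3$, the number of components falls from $\exp(N^{(1+a)/2-o(1)})$ to at most $N^{2(d-1)}$.
The likelihood of a typical genealogy can then be computed deterministically, in polynomial time, with relative error $\exp(-N^b)$ for any $b<(1-3a)/4$.
For the structured coalescent, we prove an error bound valid for every genealogy.
\end{abstract}

\maketitle

\section{Introduction}

Pathogen genomes taken from different hosts are related by a genealogy whose shape reflects the process of transmission \citep{Grenfell2004}.
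To fit a transmission model to a genealogy, one needs its probability density under the model, the \emph{phylodynamic likelihood}.
Hosts typically differ in location, behavior, or stage of infection, and so are divided among \emph{demes}.
The likelihood is then a sum over the unobserved demes of all ancestral lineages, and this sum is difficult because the lineages are not independent.

Existing approaches to the sum are of two kinds.
The first treats lineages as independent.
This is correct for linear birth-death processes \citep{Stadler2013} and in mean-field limits \citep{DeWitt2023}, and it is imposed as an approximation on the structured coalescent \citep{Volz2012,Rasmussen2014,DeMaio2015,Mueller2018}.
The second follows the demes of all lineages jointly.
\citet{Mueller2017} did so for the structured coalescent.
Building on the single-deme results of \citet{Vaughan2019} and \citet{King2022}, \citet[Theorem~4]{King2024} did so for a broad class of nonlinear Markov jump models, obtaining the likelihood from a \emph{filter equation}.
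Both calculations are exact, and both involve $d^{\ell}$ colorings when $\ell$ lineages move among $d$ demes.
\citet{King2024} propose a Monte Carlo solution, without a bound on its variance, and identify computation as the main cost of their theory.
They also leave open the extensions to events with several parents and to diffusive noise.

How much of the coloring is really needed?
Two lineages that occupy the same deme at the same moment can exchange their futures with no change in probability.
Two branches that coexist for a long time nearly always have such a moment.
The likelihood is therefore almost unaffected by the way the upper ends of the long branches are joined to their lower ends.
If we average over these joinings, it suffices to count the long branches in each deme, and only the short branches need individual colors.

We show that this average is given exactly by a \emph{pooled} filter equation.
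The result contains the theorem of \citet{King2024} as an extreme case and supplies both of the extensions just mentioned.
We then bound the difference between the average and the full likelihood, with no further assumption on the model.
For endemic infections with up to $N^{2/3-\varepsilon}$ coexisting lineages in a population of size $N$, the filter shrinks from size exponential in the number of lineages to size polynomial in $N$, while the error is smaller than every power of $N$.
The time horizon, and with it the number of samples, may be any power of $N$.
We know of no published method with a comparable guarantee for nonlinear models with several demes.

Several ingredients are classical.
The exchange of paths at a meeting is the device of \citet{Karlin1959}.
The shuffle in the proof of Theorem~\ref{thm:error} is the Fisher--Yates shuffle, applied to permutations with one-sided restrictions \citep[see][]{Diaconis2001}.
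That deme counts of exchangeable lineages form a Markov chain is basic to the structured coalescent \citep{Notohara1990}, and simultaneous mergers in several demes are familiar from multitype Cannings models \citep{Moehle2023}.
The idea that lineages forget their demes between coalescences underlies the strong-migration limit \citep{Nagylaki1980,Notohara1993}; see \citet{Cordero2025} for scaling limits with growing samples.
Those results replace the model by a limit, whereas we approximate the likelihood of the finite model itself.

In the following, we first describe the models and genealogies, then state the results and specialize them to the structured coalescent and the SEIRS model.
The estimates for endemic populations and the analysis of the numerical solution are in the appendices.

\section{Mathematical preliminaries}

\subsection{Notation}
We keep close to the notation of \citet{King2024}.
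Random elements are in boldface, and time runs forward over a fixed interval $[0,T]$.
We write $(n)_r=n(n-1)\cdots(n-r+1)$, so that $(n)_0=1$ and $(n)_r=0$ for integers $r>n\ge0$.

\subsection{Population process}
The population process $\Xr_t$ is a Markov process on a Polish space $\mathbb{X}$, with initial law $p_0$.
It undergoes \emph{events}, each bearing a \emph{mark} $u$ from a countable set.
An event of mark $u$ taking $x$ into $\dd x'$ occurs at rate $\alpha_u(t,x,\dd x')$.
The total rate $\alpha(t,x)$ is finite, and almost surely there are finitely many events.
Between events, $\Xr_t$ follows a c\`adl\`ag Markov motion, such as a diffusion, with generator $\mathcal{A}_t$.
Let $S_{t,t'}$ be the transition kernel of this motion killed at rate $\alpha$.
The pure jump case is $\mathcal{A}_t=0$.

\subsection{Demes and event diagrams}
Individuals are divided among countably many demes.
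In state $x$ there are $n_i(x)$ individuals in deme $i$, and finitely many in all.
The motion between events leaves $n(x)$ unchanged.

Each mark $u$ has a \emph{diagram}.
This is a finite set of \emph{slots}, each of which has a deme and is either an \emph{input} or an \emph{output}.
Every output has one of the inputs as its \emph{parent}, and an ordered, possibly empty, list of inputs is designated as \emph{sampled}.
At an event of mark $u$, distinct individuals of the appropriate demes are chosen uniformly to fill the inputs, independently of the population process given the occupancies.
They are removed, and each output creates a new individual.
We assume that the rates are consistent with this: enough individuals are present, and $n(x)$ changes by the outputs less the inputs.
Let $r^u_i$ be the number of outputs in deme $i$.

A host that survives an event is represented by an input and one of its outputs.
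Thus a birth is an input with several outputs, a migration is an input with one output in another deme, and a death is an input with none.
A diagram may combine any number of these, in any demes.

\subsection{Histories}
The \emph{history} $\Hr$ records the initial state $x_0$ and, for each event $j=1,\dots,K$, its time $t_j$, its mark $u_j$, and the states $x_j^-$ and $x_j$ before and after it.
With $t_0=0$, its law is
\begin{equation}\label{eq:hist}
p_0(\dd x_0)\prod_{j=1}^{K}\Big[S_{t_{j-1},t_j}(x_{j-1},\dd x_j^-)\,\alpha_{u_j}(t_j,x_j^-,\dd x_j)\,\dd t_j\Big]\,S_{t_K,T}(x_K,\mathbb{X}).
\end{equation}
Let $\ev(H)=\{t_1,\dots,t_K\}$.
For a finite set $E$ of times, let $\Pi_E$ be the measure on histories with $\ev(H)\supseteq E$ that is obtained from \eqref{eq:hist} by fixing $|E|$ of the event times at the points of $E$ and deleting their factors $\dd t_j$.

\section{Genealogies and their rewirings}

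\subsection{Obscured genealogy}
Number the samples chronologically, breaking ties by the order in the diagram.
An individual is \emph{ancestral} if it or one of its descendants fills a sampled input.
A slot is ancestral if its individual is.
An ancestral input is a \emph{node} if it is sampled or has at least two ancestral outputs; otherwise it is \emph{silent}.
Each ancestral initial individual contributes a further node, a \emph{root}, at time $0$.
Chains of ancestral individuals linked by silent inputs form the \emph{branches} that join the nodes.

The \emph{obscured genealogy} $\Zr$ is the resulting forest, with its node times and sample numbers but without demes.
Since all its leaves are numbered, it has no nontrivial automorphism.
Each branch has an earlier end, its \emph{top}, and a later end, its \emph{bottom}; it is \emph{alive} from the former up to, but excluding, the latter.
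A genealogy with $\nu$ samples has at most $2\nu$ branches.
We write $\ell(t)$ for the number alive at time $t$, and $\ev(Z)$ for the set of positive node times.

Let $\dd Z$ denote Lebesgue measure on the ordered times $\ev(Z)$ multiplied by counting measure on the remaining structure.
By \eqref{eq:hist} and Tonelli's theorem, for $f\ge0$,
\begin{equation}\label{eq:tonelli}
\mathbb{E}\sum_{Z:\,\ev(Z)\subseteq\ev(\Hr)}f(\Hr,Z)=\iint f(H,Z)\,\Pi_{\ev(Z)}(\dd H)\,\dd Z.
\end{equation}
Hence, with $p_H(Z)=\Prob[\Zr=Z\mid\Hr=H]$, the likelihood is
\begin{equation}\label{eq:lik}
\lik(Z)=\int p_H(Z)\,\Pi_{\ev(Z)}(\dd H).
\end{equation}

\subsection{Traces}
Fix a history.
Given a set of outputs, said to be \emph{used}, call an input used if it is sampled or is the parent of a used output.
A \emph{trace} is a set of used outputs together with a deme-preserving injection that sends each of them to a used input of a later event.
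In the trace of the population, the used slots are the ancestral ones, and each output is sent to the input that its individual fills.
Used inputs outside the image are filled by initial individuals.
Every trace determines an obscured genealogy by the rules above.

For a trace, let $s^j_i$ be the number of used outputs of event $j$ in deme $i$.
Let $\ell^j_i$ be the number of used inputs in deme $i$ after time $t_j$, less the number of used outputs in deme $i$ after time $t_j$.
This is the number of lineages in deme $i$ just after the event.
Define
\[
\phi(n,\ell,r,s)=\prod_i\Ind{\ell_i\le n_i}\,\frac{(n_i-\ell_i)_{r_i-s_i}}{(n_i)_{r_i}}.
\]
The following extends Theorem~1 of \citet{King2024} to arbitrary diagrams.
To state it, assign the survivors at time $T$ uniformly to numbered terminal slots of their demes, and name every individual by the input or terminal slot that it eventually fills.

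\begin{lemma}\label{lem:trace}
Condition on $\Hr=H$.
\begin{enumerate}
\item[(a)] Given which individuals are created by the outputs of all later events, the outputs of event $j$ are assigned to the individuals alive at $t_j$ by a uniform deme-preserving injection.
\item[(b)] Each trace has probability $\prod_{j}\phi\big(n(x_j),\ell^j,r^{u_j},s^j\big)$. In particular, its probability depends only on its set of used outputs.
\end{enumerate}
\end{lemma}

\begin{proof}
The complete pedigree is a deme-preserving bijection from sources (initial individuals and outputs) to later sinks (inputs and terminal slots).
It is built forward by uniform choices from sets whose sizes depend only on $H$, so it is uniform among such bijections.
The same bijections can be enumerated backward.
On reaching event $j$, there are $n_i(x_j)$ unmatched later sinks in deme $i$, and the outputs can be matched to these in $\prod_i(n_i(x_j))_{r_i^{u_j}}$ ways.
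This number, like the number of ways of matching the initial individuals at the end, depends only on $H$.
The backward choices are therefore successively uniform, which is (a).

For (b), suppose the choices after event $j$ agree with the given trace.
They determine which individuals alive at $t_j$ are ancestral, and there are $\ell^j_i$ of these in deme $i$.
Agreement at event $j$ means that each used output receives a prescribed ancestral individual and each other output a non-ancestral one.
By (a), this has probability $\phi$.
\end{proof}

\subsection{Long branches and rewirings}\label{sec:rewire}
Fix a finite \emph{grid} $G\subset(0,T)$, and disregard the null set on which an event falls at a grid time.
A \emph{block} is the closed interval between two consecutive grid times.
A branch is \emph{long} if it starts at a root or is alive throughout some block; otherwise it is \emph{short}.

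A \emph{rewiring} of $Z$ is a bijection $\mu$ from the bottoms of its long branches to the tops of its long branches, such that each bottom $e$ is later than $\mu(e)$ and a branch from $\mu(e)$ to $e$ would be long.
Let $Z^\mu$ be the genealogy obtained by joining the ends in this way, and let $\Rew(Z)$ be the set of rewirings.
The \emph{pooled likelihood} is
\begin{equation}\label{eq:pooled}
\lik_G(Z)=\frac{1}{|\Rew(Z)|}\sum_{\mu\in\Rew(Z)}\lik(Z^\mu).
\end{equation}

The \emph{cut genealogy} is what all the $Z^\mu$ have in common: the nodes, the tops that each carries, and the short branches.
Genealogies fall into classes according to their cut genealogy.
Two rewirings give isomorphic genealogies exactly when an automorphism of the cut genealogy carries one to the other.
These automorphisms act freely on $\Rew(Z)$, because no $Z^\mu$ has a nontrivial automorphism.
Thus \emph{every member of a class arises from the same number of rewirings}.
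It follows that $\lik_G$ is the exact likelihood of the cut genealogy, divided by the size of the class, which does not depend on the model.

\subsection{Tags and censuses}
Each branch alive at time $t$ has a \emph{tag}.
The tag of a short branch is its own name.
A long branch has tag $2$ if it starts at a root.
Otherwise its tag is $0$, $1$, or $2$, according as it has so far passed no grid time, one, or at least two.

Let $m_g(t)$ be the number of branches alive with tag $g$, let $k(t)$ be the number of short branches alive, and let $q(t)$ be the number of long branches ending at $t$.
A long branch can end only once it has tag $2$, so these numbers are the same for all rewirings.
Choosing the tops for the long bottoms in chronological order gives
\begin{equation}\label{eq:count}
|\Rew(Z)|=\prod_{t\in\ev(Z)}\big(m_2(t-)\big)_{q(t)}.
\end{equation}

A \emph{census} at time $t$ is an array $y=(y_{gi})$ of non-negative integers with $\sum_iy_{gi}=m_g(t)$.
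It gives the number of branches of tag $g$ in deme $i$.
Put $\ell_i(y)=\sum_gy_{gi}$, and let $\Cen_t$ be the set of censuses.
If there are $d$ demes, then
\begin{equation}\label{eq:size}
|\Cen_t|=d^{\,k(t)}\prod_{g=0}^{2}\binom{m_g(t)+d-1}{d-1}\le d^{\,k(t)}\,\big(\ell(t)+1\big)^{3(d-1)}.
\end{equation}
At a grid time, the census changes by the map $\mathsf{age}$, which replaces the rows $(y_0,y_1,y_2)$ by $(0,y_0,y_1+y_2)$ and fixes the rows of the short branches.

\subsection{Placements}
A \emph{placement} $\theta$ of $Z$ at time $t$ in the diagram of $u$ consists of:
\begin{enumerate}
\item[(a)] an injection of the nodes at time $t$ into the inputs, which carries the sample nodes, in order, onto the sampled inputs;
\item[(b)] for each such node, an injection of the tops it carries into the outputs of its input;
\item[(c)] a set of further inputs, called silent, and for each of these one of its outputs and a tag.
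\end{enumerate}
If $t\notin\ev(Z)$, only (c) remains, and a mark with sampled inputs has no placement.
An input chosen in (a) receives the final tag of the branch that ends at the node, which is its name or $2$.
An output chosen in (b) receives the initial tag of the branch, which is its name or $0$.
Both slots of a pair chosen in (c) receive the chosen tag.

Let $c^\theta_{gi}$ and $s^\theta_{gi}$ count the inputs and outputs with tag $g$ in deme $i$, and put $\bar s^{\,\theta}_i=\sum_gs^\theta_{gi}$.
For $y'\in\Cen_{t-}$ and $y\in\Cen_t$, define
\begin{equation}\label{eq:M}
M_u(t,x,y',y)=\sum_\theta\Ind{y=y'-c^\theta+s^\theta}\;\phi\big(n(x),\ell(y),r^u,\bar s^{\,\theta}\big)\prod_{g,i}\big(y'_{gi}\big)_{c^\theta_{gi}}.
\end{equation}

\section{Results}

Theorem~\ref{thm:filter} gives a filter equation for $\lik_G$, and Theorem~\ref{thm:error} bounds the distance between $\lik_G$ and $\lik$.
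Both hold for every model described above.
Theorem~\ref{thm:endemic} shows that, in endemic populations, one grid makes both the filter and the error small, and Corollary~\ref{cor:poly} draws the algorithmic conclusion.
In \S\ref{sec:coal}, we treat the structured coalescent.

\subsection{The pooled filter equation}

\begin{thm}\label{thm:filter}
Let $Z$ be an obscured genealogy and $G$ a grid.
For measures $w(\dd x,y)$, put
\[
(\mathcal{J}_tw)(\dd x,y)=\sum_{u,y'}\int w(\dd x',y')\,\alpha_u(t,x',\dd x)\,M_u(t,x,y',y).
\]
Let $w_t(\dd x,y)$, $y\in\Cen_t$, have initial value $w_0(\dd x,y)=p_0(\dd x)\,m_2(0)!/\prod_iy_{2i}!$ and solve
\begin{align}
\partial_tw_t&=\mathcal{A}_t^*w_t-\alpha(t,x)\,w_t+\mathcal{J}_tw_t,&&t\notin\ev(Z)\cup G,\label{eq:reg}\\
w_t&=\mathcal{J}_tw_{t-}\big/\big(m_2(t-)\big)_{q(t)},&&t\in\ev(Z),\label{eq:sing}\\
w_t(\dd x,y)&=\sum_{y':\,\mathsf{age}(y')=y}w_{t-}(\dd x,y'),&&t\in G.\label{eq:grid}
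\end{align}
Then $\lik_G(Z)=w_T(\mathbb{X},0)$.
In particular, if $G=\varnothing$, then $\lik(Z)=w_T(\mathbb{X},0)$.
\end{thm}

Here the solution of \eqref{eq:reg} means the minimal non-negative mild solution, that is, the Duhamel series in which the kernels $S_{t,t'}$ alternate with the operators $\mathcal{J}_t$.
With finitely many states and demes and bounded rates, this is the unique solution of a linear system of ordinary differential equations.

\begin{proof}
Fix $H$ with $\ev(H)\supseteq\ev(Z)$.
Consider pairs consisting of a rewiring $\mu$ and a trace whose genealogy is $Z^\mu$.
The nodes and branches of the trace are identified with those of $Z^\mu$ in exactly one way.
Name each lineage by the top of its branch; its tag then depends only on its name and the time.
The pair determines
\begin{enumerate}
\item[(1)] a deme for each root;
\item[(2)] a placement at each event of $H$;
\item[(3)] at each event, an assignment of distinct current lineages to the tagged inputs, respecting tags and demes.
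\end{enumerate}

Conversely, suppose such choices are made forward in time.
Let a lineage assigned to a silent input continue from the chosen output, let one assigned to a node end there, and let new lineages start at the outputs chosen in part (b) of the placement.
The tags force each short branch to end at its own bottom.
They allow a long bottom to receive precisely those unused long tops with which it forms a long branch.
Every lineage ends, since tops and bottoms are equal in number.
We obtain a rewiring and a trace, and the two constructions are mutually inverse.

The number of choices in (1) with census $y$ is the multinomial coefficient in $w_0$.
Given the census $y'$ before an event and the placement $\theta$, the number of choices in (3) is $\prod_{g,i}(y'_{gi})_{c^\theta_{gi}}$.
All of them lead to the census $y'-c^\theta+s^\theta$, and all give the same factor $\phi$ in Lemma~\ref{lem:trace}(b).
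Therefore $\sum_\mu p_H(Z^\mu)$ is obtained by applying to the vector of multinomial coefficients, in chronological order, the matrices $M_{u_j}(t_j,x_j,\cdot,\cdot)$ and the maps $\mathsf{age}$.

Now integrate against $\Pi_{\ev(Z)}$ and divide by \eqref{eq:count}.
By \eqref{eq:lik}, the sum over $\mu$ becomes $\lik_G(Z)$.
By \eqref{eq:hist}, the matrix product becomes, term by term, the Duhamel series for \eqref{eq:reg}--\eqref{eq:grid}.
Finally, if $G=\varnothing$, a rewiring only permutes the roots, so every $Z^\mu$ is isomorphic to $Z$.
\end{proof}

\begin{remark}
Take $G=\varnothing$ and $\mathcal{A}_t=0$.
At an event with one parent, a given colored local structure arises from $\prod_i(r_i)_{s_i}$ placements.
This number times $\phi$ is the binomial ratio $\prod_i\binom{n_i-\ell_i}{r_i-s_i}/\binom{n_i}{r_i}$.
We thus recover the equation of \citet[Theorem~4]{King2024}, with its proposal kernel canceled, its event indicators summed out, and the root branches pooled.
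\end{remark}

\begin{remark}
If the demes of the samples are observed, one requires placements to respect them.
An event scheduled at a fixed time outside $G$ is handled by applying \eqref{eq:sing} at that time, with its probability kernel in place of $\alpha_u$.
Neither change affects the arguments that are conditional on the history.
\end{remark}

\subsection{The error due to pooling}
Let $V$ be the event that, for some block, two branches are alive throughout the block and lie in different demes at every time in it.
The number of samples, $\boldsymbol{\nu}$, is a function of the history.
Put
\[
\delta=\mathbb{E}\Big[\min\big\{1,\;2\boldsymbol{\nu}\,\Prob[V\mid\Hr]\big\}\Big].
\]

\begin{thm}\label{thm:error}
For every model and every grid, $\int|\lik_G(Z)-\lik(Z)|\,\dd Z\le2\delta$.
Consequently, for every $\varepsilon>0$,
\begin{equation}\label{eq:markov}
\Prob\left[\,\left|\frac{\lik_G(\Zr)}{\lik(\Zr)}-1\right|>\varepsilon\right]\le\frac{2\delta}{\varepsilon}.
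\end{equation}
\end{thm}

\begin{proof}
Fix a history $H$ with $\nu$ samples, and a genealogy $Z$ with $\nu$ samples and $\ev(Z)\subseteq\ev(H)$.
For $\mu\in\Rew=\Rew(Z)$, put
\[
p(\mu)=p_H(Z^\mu),\qquad v(\mu)=\Prob[\Zr=Z^\mu,\ V\mid\Hr=H].
\]

We first write the average over $\Rew$ as a product of exchanges.
List the long bottoms chronologically as $e_1,\dots,e_m$, where $m\le2\nu$.
Let $E_j$ be the set of long tops that can be joined to $e_j$ by a long branch, so that $E_1\subseteq\dots\subseteq E_m$.
Define a Markov kernel $P_j$ on $\Rew$ as follows: choose a top uniformly from $E_j\setminus\{\mu(e_1),\dots,\mu(e_{j-1})\}$ and exchange it with $\mu(e_j)$.
The chosen top is $\mu(e_i)$ for some $i\ge j$, and $\mu(e_j)\in E_j\subseteq E_i$, so the result lies in $\Rew$.
There are always $|E_j|-j+1$ choices and each exchange can be undone, so $P_j$ is symmetric.
Step $j$ gives $e_j$ a uniform choice among the available tops, and later steps leave that choice alone.
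Hence every row of $P_1\cdots P_m$ is uniform on $\Rew$.

Next, we claim that
\begin{equation}\label{eq:swap}
|p(\mu)-p(\mu')|\le v(\mu)+v(\mu')\qquad\text{whenever }P_j(\mu,\mu')>0.
\end{equation}
Assume $\mu\ne\mu'$.
If no block precedes $e_j$, the exchanged tops are both roots, and $p(\mu)=p(\mu')$.
Otherwise, consider the last block before $e_j$.
Both tops precede it and both bottoms follow it.
Take a trace with genealogy $Z^\mu$ in which the two branches share a deme at some time in this block, and let $t$ be the first such time.
At time $t$, the branches are carried by two individuals of the same deme.
Exchange the inputs that these individuals eventually fill.
The result is a trace with genealogy $Z^{\mu'}$ in which the two branches again first meet at $t$, so the operation is invertible.
It preserves the set of used outputs and hence, by Lemma~\ref{lem:trace}(b), the probability.
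Traces in which the two branches meet therefore contribute equally to $p(\mu)$ and $p(\mu')$.
All the other traces lie in $V$, which proves \eqref{eq:swap}.

By symmetry of $P_j$ and \eqref{eq:swap},
\[
\|p-pP_j\|_1\le\sum_{\mu,\mu'}P_j(\mu,\mu')\,|p(\mu)-p(\mu')|\le2\|v\|_1.
\]
The function $\bar p=pP_1\cdots P_m$ is constant and equal to the mean of $p$.
Since
\[
p-\bar p=\sum_{j=1}^m(p-pP_j)P_{j+1}\cdots P_m
\]
and Markov kernels contract $\|\cdot\|_1$, we have $\|p-\bar p\|_1\le4\nu\|v\|_1$.

By \S\ref{sec:rewire}, sums over $\Rew$ are a fixed multiple of sums over the class of $Z$.
Let $\bar p_H$ denote the average of $p_H$ over each class.
Adding over classes gives
\[
\sum_Z|p_H(Z)-\bar p_H(Z)|\le4\nu\,\Prob[V\mid\Hr=H].
\]
The left side is also at most $2$, because both functions sum to one.
Since $\lik_G(Z)=\int\bar p_H(Z)\,\Pi_{\ev(Z)}(\dd H)$, the first assertion follows from \eqref{eq:tonelli}.
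The second is Markov's inequality.
\end{proof}

\begin{remark}\label{rem:bayes}
Suppose the model has a parameter with a prior distribution, and let $\bar\delta$ be the prior mean of $\delta$.
Replacing $\lik$ by $\lik_G$ changes the joint density of parameter and genealogy by at most $2\bar\delta$ in $L^1$, and likewise the marginal density of the genealogy.
By the triangle inequality, the expected total variation distance between the two posteriors is at most $2\bar\delta$.
\end{remark}

\subsection{Endemic populations}
Fix $d\ge2$, $C\ge1$, $0\le a<1$, and $b>0$, and let $N$ be large.
We consider models with $d$ demes, at most $C$ slots per diagram, and an integer horizon $T\le N^C$.
For a set $U$ of marks, draw an arc from deme $i$ to deme $i'$ whenever some mark in $U$ has an output in $i$ whose parent is in $i'$.
Call $U$ \emph{mixing} if this directed graph is strongly connected and some mark in $U$ has two outputs with the same parent.
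Fix a mixing set $U$.
A history is \emph{regular} if
\begin{enumerate}
\item[(R1)] every deme has between $N/C$ and $CN$ individuals at all times, and
\item[(R2)] every interval $(j-1,j]$, $j=1,\dots,T$, contains at most $CN$ events, and at least $N/C$ events of each mark in $U$.
\end{enumerate}
It is \emph{sparse} if each such interval contains at most $N^a\log^2N$ samples.
No smoothness or stationarity of the rates is assumed.
We take for $G$ the multiples of $\tau=\lceil N^b\rceil$ in $(0,T)$, and put
\[
\kappa=(3a+4b-1)/2.
\]

\begin{thm}\label{thm:endemic}
Let $B>0$ and $0<\eta<(1-a)/4$.
There are constants $c=c(d,C)>0$ and $k_0=k_0(a,b,B,C)$ such that the following hold for all sufficiently large $N$, uniformly over models.
\begin{enumerate}
\item[(i)] $\delta\le\Prob[\Hr\text{ is not regular}]+\exp(-cN^b)$.
\item[(ii)] Given any regular and sparse history, with probability at least $1-N^{-B}$,
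\[
\max_t\ell(t)\le N^{(1+a)/2+\eta}
\qquad\text{and}\qquad
\max_tk(t)\le\begin{cases}k_0,&\kappa<0,\\N^{\kappa+\eta},&\kappa\ge0.\end{cases}
\]
If $\kappa<0$, then with this probability $\max_t|\Cen_t|\le N^{2(d-1)}$.
\item[(iii)] Given any regular history with at least $3N^{(1+a)/2-2\eta}$ samples in some interval of length $N^{(1-a)/2-\eta}$, we have $\max_t\ell(t)\ge N^{(1+a)/2-2\eta}$ with probability $1-O(N^{-3\eta})$.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:endemic}.
Part (iii) shows that, at a sampling rate of order $N^a$, the unpooled filter has $\exp(N^{(1+a)/2-o(1)})$ colorings.
For $a<1/3$, pooling reduces this to a polynomial.
For $1/3\le a<1$, taking $b$ small reduces the exponent from $(1+a)/2$ to any number above $(3a-1)/2$.

To obtain an algorithm, we specialize to an \emph{endemic compartmental model}.
Here $N$ hosts are divided among a fixed finite number of compartments, of which $d$ are demes.
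There are finitely many marks, each with a fixed diagram and a fixed increment $v_u$ of the state.
Mark $u$ has rate $N^af_u(x/N)$ if it takes samples and $Nf_u(x/N)$ otherwise, where $f_u\ge0$ is Lipschitz.
We assume the following.
\begin{enumerate}
\item[(E1)] On the simplex, the equation $\dot z=\sum v_uf_u(z)$, summed over non-sampling marks, has an asymptotically stable equilibrium $z^*$ with positive coordinates.
\item[(E2)] The non-sampling marks with $f_u(z^*)>0$ form a mixing set, and $f_u(z^*)>0$ for some sampling mark.
\item[(E3)] $\Xr_0/N$ lies in a sufficiently small fixed neighborhood of $z^*$.
\end{enumerate}

\begin{corol}\label{cor:poly}
Consider an endemic compartmental model with $0\le a<1/3$ and integer horizon $T\le N^C$, and let $0<b<(1-3a)/4$.
There is a deterministic algorithm, using a number of arithmetic operations and rate evaluations polynomial in $N$, whose output $\hat\lik$ satisfies
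\[
\Prob\left[\,\left|\frac{\hat\lik(\Zr)}{\lik(\Zr)}-1\right|\le\exp(-N^b)\right]\ge1-N^{-B}
\]
for every $B>0$ and all sufficiently large $N$.
If $T\ge N^{(1-a)/2}$, then $\max_t\ell(t)=N^{(1+a)/2+o(1)}$ with probability tending to one.
\end{corol}

The proof is given in Appendix~\ref{app:solve}.

\subsection{The structured coalescent}\label{sec:coal}
Under the structured coalescent \citep{Notohara1990}, the times and demes of the $\nu$ samples are given.
Backward in time, each lineage migrates among $d$ demes according to an irreducible generator $\Gamma$, and each pair in deme $i$ merges at rate $\lambda_i>0$.
Lineages that reach time $0$ end in roots.
The density of a colored genealogy is the product of a factor $\Gamma_{ij}$ for each backward migration $i\to j$, a factor $\lambda_i$ for each merger in deme $i$, and
\[
\exp\Big(-\int_0^TR\,\dd t\Big),\qquad R=\sum_i\Big[|\Gamma_{ii}|\,\ell_i+\lambda_i\tbinom{\ell_i}{2}\Big].
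\]

This density depends only on local factors and deme counts, so the enumeration in the proof of Theorem~\ref{thm:filter} applies to it, with migrations as the silent events.
Let $e_{gi}$ be the unit arrays.
The regular part of the filter for $\lik_G$ becomes
\[
\partial_tw_t(y)=\sum_g\sum_{i\ne j}\Gamma_{ij}\,(y_{gj}+1)\,w_t(y+e_{gj}-e_{gi})-R(y)\,w_t(y),
\]
with $w_t=0$ outside $\Cen_t$.
A sample from deme $i$ that ends a branch of tag $g$ sends $y'$ to $y'-e_{gi}$, with weight $y'_{gi}$.
A branch point at which tag $g$ gives rise to tags $g'$ and $g''$ sends $y'$ to $y'-e_{gi}+e_{g'i}+e_{g''i}$, with weight $\lambda_iy'_{gi}$, for each $i$.
Simultaneous samples are processed in turn.
The initial condition, the divisor in \eqref{eq:sing}, and \eqref{eq:grid} are unchanged.

\begin{thm}\label{thm:coal}
Suppose every block has length at least $\tau$, and let $0<h\le\tau$.
Let $Z$ be any binary genealogy with the $\nu$ samples as its leaves, and put
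\[
\pi=\min_{i,j}\big(e^{h\Gamma/2}\big)_{ij},\qquad
\chi=\max_i\lambda_i\cdot\max_t\ell(t),\qquad
\zeta=\big(1-\pi^2e^{-\chi h}\big)^{\lfloor\tau/h\rfloor}.
\]
Then $(1-\zeta)^{2\nu}\le\lik_G(Z)/\lik(Z)\le(1-\zeta)^{-2\nu}$.
\end{thm}

\begin{proof}
All rewirings have the same $\ell(t)$ and, by irreducibility, positive likelihood.
Let $\mu$ and $\mu'$ differ by an exchange across a block, as in the proof of \eqref{eq:swap}.
Normalize the density of colorings of $Z^\mu$ to a probability law.
Mark off $\lfloor\tau/h\rfloor$ consecutive open intervals of length $h$ in the block, and condition on the whole coloring except that of the first of the two branches within these intervals.

The missing pieces are then independent.
Each is a bridge of the chain $\Gamma$, reweighted by the exponential of minus its integrated rate of merger with the other lineages.
This weight lies in $[e^{-\chi h},1]$.
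At its midpoint, each piece is therefore in the deme of the second branch with probability at least $\pi^2e^{-\chi h}$.
So the two branches meet in the block with probability at least $1-\zeta$.

Exchanging their futures at the first meeting is an injection into the colorings of $Z^{\mu'}$ that preserves the migration times and the density.
Hence $\lik(Z^{\mu'})\ge(1-\zeta)\lik(Z^\mu)$.
This also holds for an exchange of two roots, which changes nothing.
Since $P_1\cdots P_m$ has positive entries, any rewiring can be reached from any other by at most $2\nu$ exchanges.
The result follows from \eqref{eq:pooled}.
\end{proof}

For fixed $\Gamma$ and bounded $\chi$, relative error $\varepsilon$ is thus attained, on every genealogy, by a uniform grid of spacing $\tau=O(\log(\nu/\varepsilon))$.
By \eqref{eq:size}, the $d^{\ell}$ equations of \citet{Mueller2017} are replaced by at most $d^{\,k}(\nu+1)^{3(d-1)}$, where $k$ counts only coexisting branches shorter than $2\tau$.

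\section{Worked example}

We work out the pooled filter for the SEIRS model, the two-deme example of \citet{King2024}.
The state is $x=(S,E,I,R)$, with total $N$, and the demes are $\mathrm{E}$ and $\mathrm{I}$.
Transmission, at rate $\beta SI/N$, has an input in $\mathrm{I}$ with one output in each deme.
Progression, at rate $\sigma E$, has an input in $\mathrm{E}$ with an output in $\mathrm{I}$.
Recovery, at rate $\gamma I$, has an input in $\mathrm{I}$ and no output.
Waning, at rate $\omega R$, has no slots.
Sampling, at rate $\psi I$, has a sampled input in $\mathrm{I}$ with an output in $\mathrm{I}$.

\subsection{Filter equation}
Table~\ref{tab:seirs} lists the terms of \eqref{eq:M}.
Its first row combines the empty placement with the silent placements in which a lineage stays in $\mathrm{I}$.

\begin{table}[ht]
\caption{Terms of $M_u(t,x,y',y)$ for the SEIRS model.
Occupancies and lineage counts are those after the event, and each weight is multiplied by $\Ind{\ell_{\mathrm E}\le E,\ \ell_{\mathrm I}\le I}$.
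Between nodes, $g$ ranges over all tags.
At a node, $g$ is the tag of the branch that ends, and $g'$, $g''$ are those of the branches that begin.
The last row occurs once for each order of the two new branches.}
\label{tab:seirs}
\begin{tabular}{llll}
\hline\hline
Mark&Node&$y-y'$&Weight\\
\hline
transmission&none&$0$&$(E-\ell_{\mathrm E})/E$\\
transmission&none&$e_{g\mathrm E}-e_{g\mathrm I}$&$y'_{g\mathrm I}\,(I-\ell_{\mathrm I})/(EI)$\\
progression&none&$0$&$(I-\ell_{\mathrm I})/I$\\
progression&none&$e_{g\mathrm I}-e_{g\mathrm E}$&$y'_{g\mathrm E}/I$\\
recovery, waning&none&$0$&$1$\\
sampling&terminal sample&$-e_{g\mathrm I}$&$y'_{g\mathrm I}\,(I-\ell_{\mathrm I})/I$\\
sampling&inline sample&$e_{g'\mathrm I}-e_{g\mathrm I}$&$y'_{g\mathrm I}/I$\\
transmission&branch point&$e_{g'\mathrm E}+e_{g''\mathrm I}-e_{g\mathrm I}$&$y'_{g\mathrm I}/(EI)$\\
\hline\hline
\end{tabular}
\end{table}

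\subsection{Error}
Let the grid have uniform spacing $\tau$.
No event has two inputs, so two branches cannot trade demes in one event.
On $V$, therefore, some host stays in $\mathrm{E}$ throughout a block.
Construct the model by giving each host independent Poisson clocks, including a progression clock of rate $\sigma$ and a sampling clock of rate $\psi$.
Then $V$ requires that some progression clock fail to ring during some block, which has probability at most $N(T/\tau)e^{-\sigma\tau}$.
The number of samples is at most the number of rings of the sampling clocks, which is independent of that event and has mean $\psi NT$.
Hence
\[
\delta\le2\,\psi\,N^2\,T^2\,\tau^{-1}\,e^{-\sigma\tau}.
\]
This holds for all parameter values and initial conditions, and also if $\beta$ varies in time or follows a diffusion.

\subsection{Cost}
Suppose that all rates are positive, $\beta>\gamma$, and $\psi=N^{a-1}$.
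The limiting differential equation has a positive equilibrium with susceptible fraction $\gamma/\beta$.
If $\lambda$ is the force of infection there, the characteristic polynomial of the linearization is
\[
\xi^3+(\omega+\lambda+\sigma+\gamma)\,\xi^2+\big[\lambda(\sigma+\gamma)+\omega(\lambda+\sigma+\gamma)\big]\,\xi+\lambda\big[\omega(\sigma+\gamma)+\sigma\gamma\big].
\]
The product of the two middle coefficients exceeds $\lambda(\omega+\sigma+\gamma)(\sigma+\gamma)$, which exceeds the constant term.
By the Routh--Hurwitz criterion, the equilibrium is asymptotically stable.
Transmission and progression form a mixing set, so Corollary~\ref{cor:poly} applies to a population started near equilibrium.

For instance, with $a=0$ and $T=N$, the number of samples is of order $N$.
With probability tending to one, the unpooled filter has $2^{N^{1/2-o(1)}}$ colorings, while the pooled filter has at most $N^2$ censuses and relative error at most $\exp(-N^b)$, for any fixed $b<1/4$.

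\section{Discussion}

The exponential cost of summing over colorings is governed by the number of coexisting short branches, provided that lineages which coexist for a long time are likely to meet.
In a sparsely sampled endemic population, that number stays bounded while the number of lineages grows as a power of the population size.
The pooled filter keeps the dependence among lineages and their dependence on the population process.
Because it is the exact likelihood of a statistic, it remains a valid basis for inference even where the error bound is uninformative.

The results have limits.
Apart from Theorem~\ref{thm:coal}, the error bounds concern genealogies drawn from the model, or from a prior mixture of models as in Remark~\ref{rem:bayes}.
They do not control the relative error at parameter values under which the data are extremely unlikely.
The numbers of demes and compartments are fixed in Corollary~\ref{cor:poly}, and the degree of the polynomial grows with them.
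Pooling also gains little when most branches are short, as under dense sampling or rapid epidemic growth.
Finally, we have not tested the method numerically.
Since its weights are non-negative, the pooled equation can also be solved by simulation, which may be preferable in practice to enumerating the population states.

\appendix

\section{Proof of Theorem \ref{thm:endemic}}\label{app:endemic}

We condition on a regular history and follow ancestry backward by Lemma~\ref{lem:trace}(a).
Each estimate is conditional on the choices at all later events.
The positive constants $c_1,c_2,c_3,C_1,C_2$ depend only on $d$ and $C$.
We say that an individual \emph{emerges} from the event that creates it.
By (R1), for any $j$ specified individuals alive just after an event,
\begin{equation}\label{eq:emerge}
\Prob[\text{all $j$ emerge from the event}]\le(C^2/N)^j.
\end{equation}

\subsection{Two lineages}
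Consider two distinct individuals alive just after an event.
The first emerges from a specified output in its deme, while the second does not emerge, with probability at least $1/(2CN)$.
They emerge from two specified distinct outputs in their demes with probability at least $(CN)^{-2}$.
By \eqref{eq:emerge}, two lineages pass through $CN$ or fewer events without emerging with probability at least $(1-2C^2/N)^{CN}\ge e^{-3C^3}$.

Each unit interval has at least $N/C$ events of each mark in $U$.
Sum over the disjoint possibilities that a desired move occurs at one of these events and that neither lineage emerges at any other event.
It follows that, over one unit interval, with probability at least $c_1$, a chosen lineage crosses a chosen arc out of its deme while the other stays put.
Both stay put with probability at least $c_1$.
In either case they remain distinct.
If they are in the demes of two outputs with a common parent, for a mark in $U$, they merge with probability at least $c_1/N$.

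By strong connectivity, $2d$ unit intervals suffice to steer the lineages to any prescribed pair of demes.
Put $\Delta=2d+1$.
For two distinct individuals alive at an integer time $t\ge\Delta$, we obtain
\begin{align}
\Prob[\text{their ancestors share a deme at some time in }[t-\Delta,t]]&\ge c_2,\label{eq:meet}\\
\Prob[\text{they have the same ancestor at time }t-\Delta]&\ge c_2/N.\label{eq:merge}
\end{align}

On $V$, there are two individuals alive at the end of some block whose ancestors never share a deme in that block.
Repeated use of \eqref{eq:meet} gives
\[
\Prob[V\mid\Hr=H]\le T\,(dCN)^2\,(1-c_2)^{\lfloor\tau/\Delta\rfloor}.
\]
Since $\nu\le C^2NT$ and $T\le N^C$, this proves (i).

\subsection{The number of lineages}
Suppose three individuals alive at the integer time $t$ have a common ancestor at time $t-\Delta$.
Then either three distinct ancestors of theirs emerge from one event, or there are two events from each of which two emerge.
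By \eqref{eq:emerge} and (R2), this has probability at most $C_1/N^2$.

Take $m\ge1$ individuals at time $t$, and group them into families by their ancestor at time $t-\Delta$.
Define the \emph{loss} to be $m$ minus the number of families.
Since $f-1\ge\binom f2-\binom f3$ for every integer $f\ge1$, the expected loss is, by \eqref{eq:merge}, at least
\[
\binom m2\frac{c_2}{N}-\binom m3\frac{C_1}{N^2}.
\]
For $m\le c_2N/C_1$, this is at least $c_2m(m-1)/(3N)$.
The loss cannot decrease when the set is enlarged, and $m\le dCN$.
So, for all $m$, the expected loss is at least $c_3(m-1)^2/N$.

Let $1+z_j$ be the expected number of ancestors, at time $t-j\Delta$, of the whole population at time $t$.
Jensen's inequality gives $z_{j+1}\le z_j-c_3z_j^2/N$.
Thus $1/z_{j+1}\ge1/z_j+c_3/N$ whenever $z_{j+1}>0$, and so $z_j\le N/(c_3j)$.
Put $L=\Delta\lceil N^{(1-a)/2}\rceil$.
By Markov's inequality, with probability at least $1/2$, the population at the end of a stretch of length $L$ has at most $C_2N^{(1+a)/2}$ ancestors at its beginning.

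Apply this to the $h=\lceil\log^2N\rceil$ consecutive stretches that follow an integer time $t$.
Except with probability $2^{-h}$, the population at time $t+hL$ has at most $C_2N^{(1+a)/2}$ ancestors at time $t$.
Every branch alive at a time in $[t-1,t]$ is ancestral either to that population or to a sample taken in $(t-1,t+hL]$.
If $t+hL>T$, only the second case arises.
Now assume that the history is sparse, and put $\rho=N^a\log^2N$.
Except with probability $T2^{-h}$,
\begin{equation}\label{eq:ellbound}
\max_t\ell(t)\le C_2N^{(1+a)/2}+(hL+1)\rho\le\Lambda:=N^{(1+a)/2+\eta'},
\end{equation}
for any fixed $\eta'>0$ and large $N$.
We take $\eta'\le\eta/6$.
If $\kappa<0$, we also require $\eta'\le|\kappa|/5$ and $(1+a)/2+\eta'<2/3$, which is possible because then $a<1/3$.

\subsection{The number of short branches}
We use the following fact, which is a union bound over subsets of size $m$.
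If the conditional probabilities of a sequence of events, each given those before it, are bounded by constants with sum $\lambda$, then
\begin{equation}\label{eq:tail}
\Prob[\text{at least $m$ of them occur}]\le\lambda^m/m!\le(e\lambda/m)^m.
\end{equation}

A short branch has length less than $2\tau$ and does not start at a root.
So the short branches alive at time $t$ have both ends in the window
\[
W=\big(\lceil t\rceil-2\tau-1,\ \lceil t\rceil+2\tau\big]\cap(0,T].
\]
There are at most $T+1$ such windows, each of length at most $5\tau$.
Explore one of them backward, stopping if the number of ancestral individuals exceeds $\Lambda$.

An event contains a node only if it takes a sample or two ancestral individuals emerge from it.
There are at most $5\tau\rho$ events of the first kind.
By \eqref{eq:emerge}, the conditional probabilities of the second kind are bounded by constants with sum at most
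\[
5\tau CN\,(\Lambda C^2/N)^2=O(N^{a+b+2\eta'}).
\]
Each event contains at most $C$ nodes.
By \eqref{eq:tail}, the exploration finds at most $F=N^{a+b+3\eta'}$ nodes, except with probability smaller than every power of $N$.
We now also stop if it finds more than $F$.

Until the exploration stops, at most $F$ of the current lineages lie on branches whose bottom is in $W$.
Such a branch has its top at the next event only if it emerges there and, in addition, either another ancestral individual emerges or the event takes a sample.
By \eqref{eq:emerge}, the conditional probabilities that this happens to some such branch are bounded by constants with sum at most
\[
5\tau CN\cdot F\Lambda\,(C^2/N)^2+5\tau\rho\cdot FC^2/N=O(\tau F\Lambda/N)=O(N^{\kappa+4\eta'}).
\]
Each event carries at most $C$ tops.

If $\kappa<0$, this sum is $O(N^{-|\kappa|/5})$.
Then \eqref{eq:tail}, with the constant $m=\lceil5(B+C+1)/|\kappa|\rceil$, gives failure probability $O(N^{-B-C-1})$, and we take $k_0=Cm$.
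If $\kappa\ge0$, we use $m=\lceil N^{\kappa+5\eta'}\rceil$ instead.
A union bound over windows, together with \eqref{eq:ellbound}, gives the two displayed bounds in (ii).
The last assertion of (ii) follows from \eqref{eq:size}, since $\Lambda=o(N^{2/3})$ when $\kappa<0$.

\subsection{The lower bound}
Let the interval in (iii) have length $L'=N^{(1-a)/2-\eta}$, and choose $m=2\lceil N^{(1+a)/2-2\eta}\rceil$ of its samples.
Suppose two of them have the same ancestor at the start of the interval.
Then either an ancestor of one emerges from the event that takes the other, or two distinct ancestors emerge from a single event in the interval.
By \eqref{eq:emerge}, this has probability $O(L'/N)$.
The expected number of such pairs is therefore $O(m^2L'/N)=O(mN^{-3\eta})$.
The number of distinct ancestors is at least $m$ minus the number of pairs.
By Markov's inequality, it is at least $m/2$ with probability $1-O(N^{-3\eta})$, which proves (iii).\qed

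\section{Solving the pooled filter equation}\label{app:solve}

\subsection{Relative accuracy}
Likelihoods are very small, so we need matrix exponentials with small relative error in each entry.
Bounds of the following kind are known \citep{Xue2013}; we include a proof.

\begin{lemma}\label{lem:exp}
Let $W$ be a non-negative $D\times D$ matrix with row sums at most $\lambda$, and let $J\ge2e\lambda$ be a positive integer.
Then, entry by entry,
\[
(1-2^{1-J})\,e^W\le\sum_{j<D+J}\frac{W^j}{j!}\le e^W.
\]
\end{lemma}

\begin{proof}
By splitting at last visits, a walk of length $j$ decomposes into a self-avoiding path $P$, of length $|P|<D$, with a closed walk attached at each vertex.
The lengths of the closed walks can be chosen in $\binom{j}{|P|}$ ways, and the closed walks of length $h$ at a vertex have total weight at most $\lambda^h$.
Writing $W(P)$ for the product of the entries along $P$, we get
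\[
\frac{(W^j)_{xy}}{j!}\le\sum_{P:\,x\to y}\frac{W(P)}{|P|!}\cdot\frac{\lambda^{j-|P|}}{(j-|P|)!}.
\]
Sum over $j\ge D+J$, and use $\sum_{h\ge J}\lambda^h/h!\le2^{1-J}$ and $\sum_PW(P)/|P|!\le(e^W)_{xy}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:poly}}
We first check that the history is regular and sparse, by the usual fluid approximation \citep{Kurtz1970,Darling2008}.
Write the count of events of each mark as a time-changed unit Poisson process.
Over a fixed time $t_0$, the time changes are $O(N)$.
For each fixed $\varepsilon>0$, the Poisson processes stay within $\varepsilon N$ of their means on this range, except with probability exponentially small in $N$.
The sampling marks contribute a drift $O(N^{a-1})$ to $\Xr_t/N$.
By Gronwall's inequality, $\Xr_t/N$ therefore stays within any fixed distance of the solution of the differential equation on $[0,t_0]$, except with exponentially small probability, uniformly over starting points near $z^*$.

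By asymptotic stability, we can choose a ball about $z^*$ and a time $t_0$ with two properties.
Solutions started in the ball remain well inside a neighborhood on which all coordinates, and all the $f_u$ with $f_u(z^*)>0$, are bounded away from zero.
At time $t_0$, they lie in the concentric ball of half the radius.
Iterating with the Markov property, $\Xr_t/N$ remains in that neighborhood up to time $T\le N^C$, except with exponentially small probability.

While it does so, the number of events of each mark in a unit interval is dominated by a Poisson variable with mean of order $N$, or of order $N^a$ for sampling marks.
For marks with $f_u(z^*)>0$, it also dominates such a variable.
After enlarging $C$, Poisson tail bounds show that the history is regular except with exponentially small probability, and sparse except with probability smaller than every power of $N$.
If $T\ge N^{(1-a)/2}$, the hypothesis of Theorem~\ref{thm:endemic}(iii) holds with probability tending to one, for every fixed $\eta$.
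Together with part (ii), this proves the last assertion of the corollary.

Now choose $b'$ with $b<b'<(1-3a)/4$, and use the grid of spacing $\lceil N^{b'}\rceil$.
By Theorem~\ref{thm:endemic}(i), $\delta\le2\exp(-cN^{b'})$.
By \eqref{eq:markov}, $\lik_G(\Zr)$ has relative error at most $\frac12\exp(-N^b)$, except with probability smaller than every power of $N$.

The algorithm returns $0$ if the genealogy has more than $NT$ samples or if some $\Cen_t$ has more than $N^{2(d-1)}$ elements.
By sparseness and Theorem~\ref{thm:endemic}(ii), this too has probability smaller than every power of $N$.
Otherwise, \eqref{eq:reg}--\eqref{eq:grid} is a system of polynomial dimension.
Its matrices can be formed from \eqref{eq:M} in polynomial time and have polynomially bounded entries, because the diagrams have bounded size.

Let $\bar\alpha=O(N)$ be the largest total event rate.
Between consecutive times of $\ev(Z)\cup G$, the vector $e^{\bar\alpha t}w_t$ satisfies a linear equation with a constant non-negative matrix.
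At those times, it is multiplied by a non-negative matrix.
Evaluate each of the polynomially many matrix exponentials by Lemma~\ref{lem:exp}, with $J=\lceil2e\lambda\rceil+N$.
The scalar $e^{\bar\alpha T}$ is the case $D=1$.
Since every factor is non-negative, the relative errors add up to $N^{O(1)}2^{-N}$.
By Theorem~\ref{thm:filter}, we obtain $\lik_G(\Zr)$ to this relative accuracy in polynomially many operations, which completes the proof.\qed

\end{document}
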